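# Tight Cardinality Bounds for Multiple Objective Bottleneck Problems on Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

A combinatorial problem on $n$ elements with a fixed number $p\ge 2$ of bottleneck or $k$-max objectives is known to have $\mathcal O(n^{p-1})$ non-dominated points. We show that for the bases of a matroid of rank $r$ there are only $\mathcal O(n^{\lfloor p/2\rfloor}r^{\lceil p/2\rceil-1})$. This order is attained whenever $n\ge 2r$, $r>p$ and all parameters $k$ are at most $r/2$. It is attained by spanning trees in simple graphs if, in addition, the largest $k$ is proportional to $r$. The upper bound extends to every combinatorial problem, with the rank replaced by an exchange parameter. We also obtain the worst-case order for matroids with an additional sum objective, as a function of the number of its distinct cost coefficients. Without this objective, the non-dominated set of a matroid problem can be generated with $n^{\lfloor p/2\rfloor}r^{\lceil p/2\rceil}$ independence tests and further steps, up to logarithmic factors.

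*Keywords:* combinatorial optimization, multiple objective, bottleneck, $k$-max, matroid, non-dominated set

## 1. Introduction

A network or a schedule is often judged by its worst component, or by its worst component after a few exceptions have been granted. If components are rated on several scales, such as delay, load and failure risk, this leads to problems with several *bottleneck* or *$k$-max* objectives. Their non-dominated sets have polynomial size, and the degree of the polynomial determines how many objectives can be handled.

Let $\mathcal E$ be a ground set of $n$ elements, let $\emptyset\ne\mathcal X\subseteq\mathcal P(\mathcal E)$ be the feasible set, and put $I_p=\{1,\dots,p\}$. For $i\in I_p$ we are given costs $c^i:\mathcal E\to\mathbb Z$ and an integer $k_i\ge1$ with $k_i\le|S|$ for all $S\in\mathcal X$. The *$k$-max objective* $g_i(S)$ is the $k_i$-th largest of the values $c^i(e)$, $e\in S$. For $k_i=1$ it is a *bottleneck objective*. We write $c=(c^1,\dots,c^p)$ and $G=(g_1,\dots,g_p)$, and consider the problems

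$$\min\{G(S):S\in\mathcal X\},\qquad p\ge2, \tag{P}$$

$$\min\{(f(S),G(S)):S\in\mathcal X\},\qquad p\ge1. \tag{P$_f$}$$

Here $f(S)$ depends only on the multiset of values $c^0(e)$, $e\in S$, where $c^0:\mathcal E\to\mathbb Z$ takes at most $w$ distinct values. The main example is the *sum objective* $\sum_{e\in S}c^0(e)$. With $w=n$, every function $f$ is of this form.

We write $x\leqq y$ if $x_i\le y_i$ for all $i$. If also $x\ne y$, then $x$ *dominates* $y$. The *non-dominated set* $\mathcal Y_N$ consists of the outcome vectors that no other outcome vector dominates, and the corresponding solutions are *efficient*. A vector $x\in\mathbb Z^p$ is *attainable* if $G(S)\leqq x$ for some $S\in\mathcal X$. Let $u^i$ be the $i$-th unit vector. Then $x$ is non-dominated for (P) if and only if $x$ is attainable and no $x-u^i$ is. Throughout, $p$ is fixed, all hidden constants depend only on $p$, and

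$$\alpha=\lfloor p/2\rfloor,\qquad \beta=\lceil p/2\rceil .$$

Gorski, Klamroth and Ruzika [1] bound $|\mathcal Y_N|$ by $\mathcal O(n^p)$ for (P$_f$), and hence by $\mathcal O(n^{p-1})$ for (P). Their bound counts all combinations of cost values and makes no use of $\mathcal X$. We ask how many of these combinations can really be non-dominated when $\mathcal X$ has structure, in particular when it consists of the bases of a matroid of rank $r$. For $n\ge 2r$, the worst-case answers are

$$\Theta\big(n^{\alpha}r^{\beta-1}\big)\ \text{ for (P)},\qquad \Theta\big(n^{\alpha}\min\{n,wr\}^{\beta}\big)\ \text{ for (P}_f).$$

The upper bounds hold for all $k_i$. The first lower bound assumes $r>p$ and $k_i\le r/2$ for all $i$. The second assumes $r\ge p$ and $w\ge2$, and uses one sum objective and $p$ bottleneck objectives. Thus three $k$-max objectives give $\mathcal O(nr)$ points instead of $\mathcal O(n^2)$, and for fixed rank the exponent of $n$ is roughly halved.

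Section 2 reviews related work. In Section 3 we prove an upper bound for arbitrary feasible sets, specialize it to matroids and graphs, and give matching constructions. Section 4 turns the proof into an algorithm, and Section 5 lists what remains open.

## 2. Literature Review

The $k$-max objective was studied by Gorski and Ruzika [2], who reduce it to counting the elements above a threshold. For several bottleneck objectives, Melamed and Sigal [3] examined tree and assignment problems numerically, and Pinto and Pascoal [4] gave algorithms for tricriteria path problems. General methods for one further objective and any number of bottleneck objectives are due to Gorski et al. [1], who also cover $k$-max objectives, and to Bornstein et al. [5]. They generate $\mathcal Y_N$ by varying thresholds. Bazgan et al. [6] bound $|\mathcal Y_N|$ in terms of the number of values of each objective, which again gives $\mathcal O(n^{p-1})$ for (P). Tractable multiple objective problems are surveyed in [7], and biobjective matroid problems with binary costs are treated in [8]. We are not aware of an earlier improvement of the bounds of [1] for general matroids or for spanning trees.

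The exponent $\lfloor p/2\rfloor$ is familiar from geometry. A set of $n$ points in $\mathbb R^p$ has $\mathcal O(n^{\alpha})$ maximal empty orthants [9, 10]. Klamroth et al. [11] used this to bound the search region left by known outcome vectors. In our setting the points are instead the cost vectors of single elements. The idea of sliding a vertex along an axis until fewer objects define it comes from the work on orthants and cubes, and we use it in Lemma 3.1.

Combined with the sampling technique of Clarkson and Shor [12], the orthant bound gives $\mathcal O(n^\alpha r^\beta)$ for (P) on a uniform matroid with bottleneck objectives. That argument needs orthants that contain few points. In a general matroid, a minimal orthant containing a basis may contain almost all elements, so we count changes of the span rather than points. Our exchange argument is in the spirit of representative families [13].

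## 3. The Bounds

We first prove a counting lemma that does not refer to optimization. Call a sequence of sets *irredundant* if no member is contained in the union of its predecessors. (In particular, the first member is non-empty.) The *height* of a family of sets is the maximum length of an irredundant sequence of its members.

Let $Z$ be a set of $M$ *items*. Each item $z$ has a *position* $\pi(z)\in\mathbb Z^p$ and a *label* $L(z)$, which is a finite set. Let $H$ be the height of the family of labels, and put

$$\Lambda(x)=\bigcup\{L(z):\pi(z)\leqq x\}.$$

We call $x\in\mathbb Z^p$ *critical* if $\Lambda(x-u^i)\ne\Lambda(x)$ for all $i\in I_p$.

To remove ties, number the items $1,\dots,M$ in non-decreasing order of $\pi_i$, separately for each $i$, and let $\hat\pi_i(z)$ be the number given to $z$. Define $\hat\Lambda$ on the grid $\{0,\dots,M\}^p$ in the same way as $\Lambda$, with $\hat\pi$ in place of $\pi$. For a grid point $y$, define $\rho(y)$ by $\rho(y)_i=\pi_i(z)$ if $\hat\pi_i(z)=y_i$, and $\rho(y)_i=-\infty$ if $y_i=0$. For $W\subseteq Z$, let $\bigvee W$ be the componentwise maximum of the vectors $\hat\pi(z)$, $z\in W$, with $\bigvee\emptyset=0$.

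A *jump from* $y$ is a grid point $y'=y+tu^i$ with $t\ge1$ and $\hat\Lambda(y'-u^i)\ne\hat\Lambda(y')$. Each jump in a given direction brings in a label that is not covered by the labels already present. These labels form an irredundant sequence, so there are at most $pH$ jumps from $y$. Put

$$C_0=\Big\{\bigvee W:\ |W|\le\alpha\Big\},\qquad C_{j+1}=C_j\cup\{\text{jumps from points of }C_j\}.$$

Then

$$|C_j|\le(M+1)^{\alpha}(pH+1)^{j}. \tag{1}$$

**Lemma 3.1** *Every critical point lies in $\rho(C_\beta)$ and differs from some point of $\rho(C_{\beta-1})$ in at most one coordinate.*

*Proof.* Let $x$ be critical and put $\hat x_i=|\{z:\pi_i(z)\le x_i\}|$, so that $\hat\Lambda(\hat x)=\Lambda(x)$. Choose a componentwise minimal grid point $y\leqq\hat x$ with $\hat\Lambda(y)=\Lambda(x)$. Clearly $\rho(y)\leqq x$. If $\rho(y)_i<x_i$ for some $i$, then $\hat\Lambda(y)\subseteq\Lambda(x-u^i)$, which contradicts criticality. Hence $\rho(y)=x$, and all $y_i\ge1$.

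Let $z_i$ be the item with $\hat\pi_i(z_i)=y_i$. By minimality, $\hat\Lambda(y-u^i)\neq\hat\Lambda(y)$, and $z_i$ is the only item that can be lost in passing from $y$ to $y-u^i$. Therefore $\hat\pi(z_i)\leqq y$ and

$$L(z_i)\not\subseteq\bigcup\{L(z): z\ne z_i,\ \hat\pi(z)\leqq y\}. \tag{2}$$

The set $W=\{z_1,\dots,z_p\}$ has at most $p$ elements, and $\bigvee W=y$.

Let $W'\subseteq W$ with $|W'|>\alpha$. Say that $z\in W'$ *owns* coordinate $i$ if it maximizes $\hat\pi_i$ over $W'$. Every coordinate has exactly one owner, and every member of $W'$ owns a coordinate, since $z_i$ owns $i$. As $|W'|>p/2$, some $z\in W'$ owns exactly one coordinate $i$. So $y'=\bigvee W'$ arises from $y''=\bigvee(W'\setminus\{z\})$ by increasing coordinate $i$ only.

The set $\hat\Lambda(y')$ contains $L(z)$. The set $\hat\Lambda(y'-u^i)$ is a union of labels of items other than $z$ that lie below $y$, so by (2) it does not contain $L(z)$. Thus $y'$ is a jump from $y''$.

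Starting from $W$, we reach a set of at most $\alpha$ items after at most $p-\alpha=\beta$ such removals. Hence $y$ belongs to $C_{\beta-1}$ or is a jump from a point of $C_{\beta-1}$. Both claims follow by applying $\rho$. □

Any two points on an axis-parallel line are comparable. Together with (1), this gives:

**Corollary 3.2** *There are at most $(M+1)^\alpha(pH+1)^\beta$ critical points. A set of pairwise incomparable critical points has at most $p(M+1)^\alpha(pH+1)^{\beta-1}$ elements.*

We now return to (P) and (P$_f$). For $e\in\mathcal E$ let

$$\operatorname{lk}(e)=\{R\subseteq\mathcal E\setminus\{e\}: R\cup\{e\}\in\mathcal X\}.$$

The *exchange height* $h$ of $\mathcal X$ is the height of the family of the sets $\operatorname{lk}(e)$. In words, it is the maximum length of a sequence of elements in which each element occurs in some feasible solution where no earlier element can take its place. We have $1\le h\le n$.

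For $x\in\mathbb Z^p$ let $T_x(e)=\{i\in I_p:c^i(e)>x_i\}$. As in [1, 2],

$$G(S)\leqq x\iff|\{e\in S:i\in T_x(e)\}|\le k_i-1\ \text{ for all } i\in I_p. \tag{3}$$

Let $\omega$ be an integer smaller than all cost coefficients. We take as items the pairs $(e,T)$ with $e\in\mathcal E$ and $T\subseteq I_p$, and set

$$\pi_i(e,T)=\begin{cases}\omega,& i\in T,\\ c^i(e),& i\notin T,\end{cases}\qquad L(e,T)=\{(T,c^0(e),R):R\in\operatorname{lk}(e)\}.$$

For (P) we put $c^0=0$, $f=0$ and $w=1$. If all $x_i\ge\omega$, then $\pi(e,T)\leqq x$ holds exactly if $T_x(e)\subseteq T$. An irredundant sequence of labels contains at most $h$ members for each pair $(T,c^0(e))$. Hence

$$M=2^pn,\qquad H\le2^p\min\{n,wh\}. \tag{4}$$

**Lemma 3.3** *Let all components of $x$ and $x'$ be at least $\omega$, and let $\Lambda(x)\subseteq\Lambda(x')$. For every $S\in\mathcal X$ with $G(S)\leqq x$ there is an $S'\in\mathcal X$ with $G(S')\leqq x'$ and $f(S')=f(S)$.*

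*Proof.* We replace the elements of $S$ one at a time. Let $\bar S\in\mathcal X$ be the current solution, and let $e\in\bar S$ be an element of $S$ that has not yet been treated. Put $T=T_x(e)$ and $R=\bar S\setminus\{e\}$. Then $(T,c^0(e),R)\in\Lambda(x)\subseteq\Lambda(x')$. So there is an element $e'$, possibly $e$ itself, with

$$T_{x'}(e')\subseteq T_x(e),\qquad c^0(e')=c^0(e),\qquad R\in\operatorname{lk}(e').$$

We continue with $R\cup\{e'\}\in\mathcal X$. At the end we have a solution $S'$ and a bijection $e\mapsto e'$ from $S$ to $S'$ with the first two displayed properties. The second gives $f(S')=f(S)$. The first and (3) give $G(S')\leqq x'$. □

**Theorem 3.4** *Let $\mathcal X$ be any feasible set of exchange height $h$, and let $k_1,\dots,k_p$ be arbitrary. Then $|\mathcal Y_N|=\mathcal O(n^\alpha h^{\beta-1})$ for (P), and $|\mathcal Y_N|=\mathcal O(n^\alpha\min\{n,wh\}^{\beta})$ for (P$_f$).*

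*Proof.* Let $S$ be efficient and $x=G(S)$. If $\Lambda(x-u^i)=\Lambda(x)$ for some $i$, then Lemma 3.3 yields a solution whose outcome dominates that of $S$. So $x$ is critical. For (P$_f$), distinct non-dominated points have distinct vectors $x$. For (P), these vectors are moreover pairwise incomparable. Now apply Corollary 3.2 and (4). □

Since $h\le n$, Theorem 3.4 contains the bounds of [1]. The following subsections treat cases in which it is stronger.

### 3.1. Matroid Problems

Among feasible sets whose solutions have equal size, matroids are exactly those of smallest exchange height.

**Lemma 3.5** *Let all feasible solutions have $r$ elements. Then $h\ge r$, with equality if and only if $\mathcal X$ is the set of bases of a matroid. In that case, $\operatorname{lk}(e)\subseteq\bigcup_{a\in A}\operatorname{lk}(a)$ holds if and only if $e\in\operatorname{span}(A)$.*

*Proof.* For $e\in S\in\mathcal X$, the set $S\setminus\{e\}$ lies in $\operatorname{lk}(e)$ and in no $\operatorname{lk}(a)$ with $a\in S\setminus\{e\}$. So the elements of $S$ give an irredundant sequence, and $h\ge r$.

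Suppose that $h=r$, and let $S,S'\in\mathcal X$ and $e\in S'\setminus S$. The sequence given by $S$ cannot be extended by $e$. Hence $S'\setminus\{e\}\in\operatorname{lk}(a)$ for some $a\in S$, and necessarily $a\notin S'$. This is the basis exchange axiom.

Conversely, in a matroid $\operatorname{lk}(e)$ consists of the independent sets $R$ of size $r-1$ with $e\notin\operatorname{span}(R)$. If $e\in\operatorname{span}(A)$, no such $R$ spans $A$, so $R\in\operatorname{lk}(a)$ for some $a\in A$. If $e\notin\operatorname{span}(A)$, extend a basis of $A$ together with $e$ to a basis $S$ of the matroid. Then $S\setminus\{e\}$ lies in $\operatorname{lk}(e)$ and in no $\operatorname{lk}(a)$ with $a\in A$. Irredundant sequences therefore correspond to ordered independent sets, and $h=r$. □

Our lower bounds for (P) share one construction. Let $\sigma\ge1$ and $\ell\ge2\sigma$ be integers, and put

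$$s=(\beta-1)\sigma+1,\qquad B=\ell+1.$$

We use *interval elements* $e_{j,t}$ for $1\le j\le\beta$ and $1\le t\le\ell$. Their costs are $c^{2j-1}(e_{j,t})=t$ and, if $2j\le p$, $c^{2j}(e_{j,t})=-t$. All their other costs are $-B$.

A *window* is a set $Q=Q_1\cup\dots\cup Q_\beta$, where each $Q_j$ consists of $\sigma-\delta_j$ elements $e_{j,t}$ with consecutive indices $t$, for integers $\delta_j\ge0$ with $\sum_j\delta_j=\sigma-1$. If $p$ is odd, we require $e_{\beta,1}\in Q_\beta$. Every $Q_j$ is non-empty and $|Q|=s$. Let $x(Q)$ be the componentwise maximum of $c(e)$ over $e\in Q$.

**Lemma 3.6** *Consider an instance of (P) that contains the interval elements and has the following properties.*

1. *If $G(S)\leqq x$ and all $x_i<B$, then $S$ contains at least $s$ interval elements $e$ with $c(e)\leqq x$.*
2. *For every window $Q$, the vector $x(Q)$ is attainable.*

*Then $|\mathcal Y_N|=\Omega(\ell^\alpha\sigma^{\beta-1})$.*

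*Proof.* The vector $x(Q)$ records the end points of the intervals $Q_j$. So the interval elements with $c(e)\leqq x(Q)$ are exactly those of $Q$, and different windows give different vectors. Fewer than $s$ interval elements satisfy $c(e)\leqq x(Q)-u^i$. By the two properties, $x(Q)$ is attainable and no $x(Q)-u^i$ is, so $x(Q)\in\mathcal Y_N$. There are $\binom{\sigma+\beta-2}{\beta-1}\ge\sigma^{\beta-1}/(\beta-1)!$ choices of the $\delta_j$, and at least $\ell/2$ positions for each of $Q_1,\dots,Q_\alpha$. □

**Theorem 3.7** *Consider (P) on matroids of rank $r$ with $n$ elements, and put $q=n-r+1$. Then*

$$|\mathcal Y_N|=\mathcal O\big(q^{\alpha}\min\{r,q\}^{\beta-1}\big).$$

*If $r>p$, this order is attained for every $n\ge r$ and every choice of $k_1,\dots,k_p\le r/2$. In particular, under these conditions the worst case for $n\ge2r$ is $\Theta(n^\alpha r^{\beta-1})$.*

*Proof.* If $r\le q$, then $n<2q$, and the upper bound follows from Theorem 3.4 and Lemma 3.5. Let $r>q$. A basis omits $n-r$ elements, so $g_i(S)$ occupies one of the places $k_i,\dots,k_i+n-r$ in the sorted list of all costs $c^i(e)$. Each objective thus takes at most $q$ values, and $|\mathcal Y_N|\le q^{p-1}=q^\alpha q^{\beta-1}$.

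The lower bound is trivial if $n-r<2\beta$. Otherwise let

$$\sigma=\Big\lfloor\frac{\min\{r,n-r\}}{2\beta}\Big\rfloor,\qquad\ell=\Big\lfloor\frac{n-r}{\beta}\Big\rfloor .$$

Since $r\ge p+1\ge2\beta$, we have $\sigma\ge1$. Also $\ell\ge2\sigma$ and $s\le\beta\sigma\le r/2$.

Take the direct sum of $r-s$ coloops (elements lying in every basis) and a uniform matroid of rank $s$ on $n-r+s$ elements. The uniform part consists of the interval elements and of further elements whose costs are all $B$. In objective $i$, give $k_i-1$ coloops the cost $B$ and the other coloops the cost $-B$.

If $G(S)\leqq x$ and all $x_i<B$, the coloops use up all exceptions allowed by (3). So the other $s$ elements of $S$ satisfy $c(e)\leqq x$ and are interval elements. A window $Q$ together with the coloops is a basis attaining $x(Q)$. Lemma 3.6 now gives the claim. □

### 3.2. Problems on Graphs

The matroid just constructed is in general not graphic. In a graph, the exceptions granted by a $k$-max objective can take over the role of the uniform matroid.

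**Theorem 3.8** *Let $v\ge16\beta$, $2v\le m\le\binom v2$ and $k=\max_ik_i\le v/2$. For spanning trees in connected simple graphs with $v$ nodes and at most $m$ edges, the maximum of $|\mathcal Y_N|$ in (P) is*

$$\Omega\big(m^\alpha k^{\beta-1}\big)\quad\text{and}\quad\mathcal O\big(m^\alpha v^{\beta-1}\big).$$

*It is $\Theta(m^\alpha v^{\beta-1})$ if $k=\Omega(v)$, for example if $k=\lfloor v/2\rfloor$ (a median objective).*

*Proof.* The upper bound follows from Theorem 3.7. For the lower bound, assume that $k_1=k$ and put

$$\sigma=\Big\lceil\frac{k}{8\beta}\Big\rceil,\quad v_0=\Big\lfloor\frac v4\Big\rfloor,\quad v_1=\Big\lfloor\frac{v}{4\beta\sigma}\Big\rfloor,\quad \ell=\min\Big\{\sigma(v_0v_1-1),\Big\lfloor\frac m{2\beta}\Big\rfloor\Big\}.$$

Then $\sigma\le k$ and $\beta\sigma\le v/8$, so $v_1\ge2$ and $\ell\ge2\sigma$. Moreover, $\sigma(v_0v_1-1)\ge v^2/(128\beta)$, so $\ell=\Omega(m)$.

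The graph has a *hub* of $v_0$ nodes and $\beta\sigma$ *clusters* of $v_1$ nodes each. The clusters are indexed by pairs $(j,\tau)$ with $1\le j\le\beta$ and $\tau\in\mathbb Z/\sigma\mathbb Z$. The edges are as follows.

- The hub and each cluster are spanned by a path whose edges have all costs $-B$.
- Each cluster is joined to the hub by one *reserve edge* with cost vector $(B,-B,\dots,-B)$.
- The interval element $e_{j,t}$ joins cluster $(j,\,t\bmod\sigma)$ to the hub.
- Each of the remaining nodes, of which there are at least $v/2$, is attached to the hub by a pendant edge. Exactly $k_1-\sigma$ pendant edges have $c^1=B$. For $i\ge2$, exactly $k_i-1$ of them have $c^i=B$. All their other costs are $-B$.

At most $\lceil\ell/\sigma\rceil+1\le v_0v_1$ edges join a cluster to the hub, so the graph can be chosen simple. It has $v-1+\beta\ell\le m$ edges.

Let $S$ be a spanning tree with $G(S)\leqq x$, where all $x_i<B$. It contains all pendant edges and an edge from each cluster to the hub. By (3), none of these $\beta\sigma$ edges to the hub exceeds $x_i$ for $i\ge2$, and at most $\sigma-1$ of them exceed $x_1$. So at least $\beta\sigma-(\sigma-1)=s$ of them satisfy $c(e)\leqq x$. These are not reserve edges, so they are interval elements.

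Conversely, a window $Q$ has $|Q_j|\le\sigma$ for all $j$, so it joins $s$ different clusters to the hub. Add the reserve edges of the other $\sigma-1$ clusters and all path and pendant edges. The result is a spanning tree, and by (3) it attains $x(Q)$. Lemma 3.6 completes the proof. □

For dense graphs with a median objective, the worst case is therefore $\Theta(v^{p-1+\alpha})$, whereas the bound of [1] is $\mathcal O(v^{2p-2})$. The method also applies to problems that are not matroids.

**Corollary 3.9** *The following bounds hold for (P).*

1. *For paths between two given nodes, or Steiner trees, in an undirected graph with $v$ nodes and $m$ edges, and with all $k_i=1$, we have $|\mathcal Y_N|=\mathcal O(m^\alpha v^{\beta-1})$.*
2. *For assignments of $r$ jobs to distinct machines, with $n$ admissible job–machine pairs and arbitrary $k_i$, we have $|\mathcal Y_N|=\mathcal O(n^\alpha r^{2\beta-2})$.*

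*Proof.* 1. Take the edges as items, with $\pi=c$. Label each edge with the family of node sets that contain exactly one of its end nodes. The edges of an irredundant sequence form a forest, so $H\le v-1$. The set $\Lambda(x)$ determines the components of the subgraph with edge set $\{e:c(e)\leqq x\}$, and hence whether $x$ is attainable. So non-dominated points are critical, and Corollary 3.2 applies.

2. Let a pair $e$ occur in an irredundant sequence, and let $R\in\operatorname{lk}(e)$ lie in none of the earlier sets. Every earlier pair with the same job as $e$ must use one of the $r-1$ machines occupied by $R$. Each job thus occurs at most $r$ times, so $h\le r^2$. Now apply Theorem 3.4. □

### 3.3. Problems with a Sum Objective

A sum objective with many distinct coefficients can restore the full order $n^p$. The next result describes the transition.

**Theorem 3.10** *Let $r\ge p$, $n\ge2r$ and $w\ge2$. Consider (P$_f$) on matroids of rank $r$ with $n$ elements, with $p$ bottleneck objectives and a sum objective that has at most $w$ distinct coefficients. The maximum of $|\mathcal Y_N|$ is $\Theta(n^\alpha\min\{n,wr\}^\beta)$.*

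*Proof.* The upper bound follows from Theorem 3.4 and Lemma 3.5. For the lower bound, let

$$\sigma=\lfloor r/p\rfloor,\qquad \ell=\min\{(w-1)\sigma,\lfloor(n-r)/p\rfloor\},\qquad\lambda=\lfloor(n-r)/(p\ell)\rfloor .$$

These are positive integers with $\ell=\Omega(\min\{n,wr\})$ and $\lambda\ell=\Omega(n)$. Put $D=\ell+1$ and $B=\lambda D+1$. All costs $c^1,\dots,c^p$ that are not specified below are $-B$.

We use a partition matroid with $r$ classes, in which a basis picks one element from each class. Every class contains a default element with $c^0=0$. We index $p\sigma$ of the classes by the pairs $(i,\tau)$ with $i\in I_p$ and $\tau\in\mathbb Z/\sigma\mathbb Z$. For $1\le t\le\ell$, class $(i,\,t\bmod\sigma)$ receives the following elements, all with $c^0=-\lceil t/\sigma\rceil$:

- if $i=2j-1$ with $j\le\alpha$, one element with $(c^{2j-1},c^{2j})=(\gamma D+t,\,-\gamma D)$ for each $\gamma=1,\dots,\lambda$;
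- if $i=2j$ with $j\le\alpha$, one element with $(c^{2j-1},c^{2j})=(\gamma D,\,-\gamma D+t)$ for each $\gamma=1,\dots,\lambda$;
- if $i=p$ is odd, one element with $c^p=t$.

This uses at most $r+p\lambda\ell\le n$ elements, and we add loops with $c^0=0$ to reach $n$. The function $c^0$ takes at most $w$ values.

For $\gamma_1,\dots,\gamma_\alpha\in\{1,\dots,\lambda\}$ and $t_1,\dots,t_p\in\{0,\dots,\ell\}$, define $x$ by

$$x_{2j-1}=\gamma_jD+t_{2j-1},\qquad x_{2j}=-\gamma_jD+t_{2j}\qquad(j\le\alpha),$$

and by $x_p=t_p$ if $p$ is odd. Since $D>\ell$, a non-default element of a class $(i,\tau)$ satisfies $c(e)\leqq x$ exactly if $t\le t_i$ and, for $i\in\{2j-1,2j\}$ with $j\le\alpha$, also $\gamma=\gamma_j$. The smallest value of $c^0$ available in this class is therefore $-|\{1\le t\le t_i:t\equiv\tau\}|$. Summing over the classes gives

$$\min\{f(S):G(S)\leqq x\}=-(t_1+\dots+t_p).$$

If all $t_i\ge1$, this minimum increases whenever $x$ is replaced by some $x-u^i$. So $(-\sum_it_i,\,x)$ is non-dominated. We obtain $\lambda^\alpha\ell^p=(\lambda\ell)^\alpha\ell^\beta$ distinct points. □

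## 4. The Algorithm

We now generate $\mathcal Y_N$ for (P) on a matroid of rank $r$, using the items $(e,T)$ of Section 3. Lemma 3.1 tells us which lines of the threshold grid have to be searched. An independence test counts as one step, and $\tilde{\mathcal O}$ hides a power of $\log n$ that depends on $p$.

For a grid point $y$ let $\mathcal E_T(y)=\{e:\hat\pi(e,T)\leqq y\}$.

**Lemma 4.1** *After $\tilde{\mathcal O}(n)$ steps of preprocessing, each of the following tasks takes $\tilde{\mathcal O}(r)$ steps:*

1. *computing bases of all sets $\mathcal E_T(y)$ for a given grid point $y$;*
2. *deciding whether a given vector $x$ is attainable.*

*Proof.* 1. We use the dyadic decomposition underlying range trees [14]. A *dyadic box* is a product of $p$ intervals of the form $\{a2^b+1,\dots,(a+1)2^b\}$ with integers $a\ge0$ and $0\le b\le\log_2M$. Each item lies in $\mathcal O(\log^pn)$ such boxes. For each $T$ and each box containing some $\hat\pi(e,T)$, compute greedily a basis of the corresponding elements $e$, and store it in a search tree. The set $\prod_i\{1,\dots,y_i\}$ is a union of $\mathcal O(\log^pn)$ dyadic boxes. A greedy run on their stored bases gives a basis of $\mathcal E_T(y)$.

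2. If some $x_i<\omega$, then $x$ is not attainable. Otherwise define $\hat x$ as in the proof of Lemma 3.1, and compute a basis $J_T$ of each set $\mathcal E_T(\hat x)=\{e:T_x(e)\subseteq T\}$. We claim that $x$ is attainable if and only if there are integers $a_T\ge0$ with

$$\sum_Ta_T=r,\qquad\sum_{T\ni i}a_T\le k_i-1\ \ (i\in I_p),\qquad\sum_{T\in\mathcal T}a_T\le\operatorname{rank}\Big(\bigcup_{T\in\mathcal T}J_T\Big)\ \ (\mathcal T\subseteq\mathcal P(I_p)). \tag{5}$$

If $G(S)\leqq x$, take $a_T=|\{e\in S:T_x(e)=T\}|$. For the converse we use Rado's theorem [15]: a finite family of subsets of a matroid has an independent system of distinct representatives if and only if, for all $t$, the union of any $t$ members has rank at least $t$. Apply it to the family with $a_T$ copies of each $J_T$. The representatives form a basis $S$, and $G(S)\leqq x$ by (3).

The ranks in (5) take $\mathcal O(r)$ independence tests. The system has a fixed number of variables and constraints, so Lenstra's algorithm [16] solves it in time polynomial in $\log r$. □

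**Algorithm 1** Line Search Algorithm for (P) on a Matroid

**Input:** A matroid of rank $r$, costs $c^1,\dots,c^p$ and parameters $k_1,\dots,k_p$.
**Output:** The non-dominated set $\mathcal Y_N$.

```
Carry out the preprocessing of Lemma 4.1. Set C = C_0 and Y = ∅.
for j = 1 to β − 1 do
    Replace C by the union of C and all jumps from points of C.
end for
for all y ∈ C and i ∈ I_p do
    Find by bisection the least t ∈ c^i(E) for which the vector x,
        obtained from ρ(y) by setting coordinate i to t, is attainable.
    if t exists and none of x − u^1, ..., x − u^p is attainable then
        Set Y = Y ∪ {x}.
    end if
end for
return Y.
```

**Theorem 4.2** *Algorithm 1 determines the non-dominated set of (P) on a matroid of rank $r$ in $\tilde{\mathcal O}(n^\alpha r^\beta)$ steps.*

*Proof.* Every returned vector passes the test for non-dominance. Conversely, let $x\in\mathcal Y_N$. By the proof of Theorem 3.4, $x$ is critical. By Lemma 3.1, it lies on one of the lines searched, and it is the least attainable point of that line. So $x$ is returned.

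By Lemma 3.5, $\hat\Lambda$ changes along an axis-parallel line exactly where $\sum_T\operatorname{rank}\mathcal E_T(y)$ changes. This sum is monotone and at most $2^pr$. Bisection thus finds all jumps from a given point with $\mathcal O(r\log n)$ evaluations of the sum, which take $\tilde{\mathcal O}(r^2)$ steps by Lemma 4.1. Jumps are computed only if $\beta\ge2$, and only from the $\mathcal O(n^\alpha r^{\beta-2})$ points of $C_{\beta-2}$. The second loop spends $\tilde{\mathcal O}(r)$ steps on each of the $\mathcal O(n^\alpha r^{\beta-1})$ points of $C_{\beta-1}$. Sorting removes duplicates within the same bound. □

If all $k_i=1$, the basis $J_\emptyset$ computed for $x\in\mathcal Y_N$ is an efficient solution with outcome $x$. The algorithm then also delivers a complete set of efficient solutions. For $n\ge2r$ and $r>p$, Theorem 3.7 shows that listing these bases element by element can take $\Omega(n^\alpha r^\beta)$ steps, so the running time is optimal up to logarithmic factors. For general $k_i$, an efficient basis for $x$ is obtained from a solution of (5) by one matroid intersection on $\mathcal O(r)$ elements.

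For spanning trees, the greedy runs can be implemented with a union–find structure. This gives a running time of $\tilde{\mathcal O}(m^\alpha v^\beta)$ for computing $\mathcal Y_N$.

## 5. Conclusions and Future Research

For a fixed number $p$ of bottleneck or $k$-max objectives, every non-dominated point is determined by at most $\lfloor p/2\rfloor$ freely chosen elements and a bounded number of further choices, each with only $\mathcal O(h)$ options. This refines the bounds of [1] for every feasible set. For matroids it gives the exact worst-case order in the ranges of Theorems 3.7 and 3.10, together with a faster algorithm for (P). It gives no improvement when $h$ is of order $n$.

Theorem 3.8 leaves a gap for spanning trees when $p\ge3$ and all $k_i$ are small compared with the number of nodes. The first open case has three bottleneck objectives, where the maximum number of non-dominated points lies between $\Omega(m)$ and $\mathcal O(mv)$. It would also be useful to know whether Algorithm 1 has a variant whose running time is close to $r|\mathcal Y_N|+n$ on every instance.
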